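# Learning the Explained Variance with R2 Priors in High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** R2 priors are built around the proportion of explained variance, but it has not been known whether their posteriors learn this proportion when predictors far outnumber observations. We study this question for Gaussian designs with $n\ll p\ll n^2$, where explained variance is estimable although the coefficients in general are not. We first prove that Dirichlet decompositions fail at every noncritical polynomial scaling of their concentration. With a small concentration, dense signals send the posterior explained variance to zero. With an intermediate one, sparse signals send it to one. With a large one, a single strong predictor is missed. We then modify the within-group allocation so that each group has a variance floor. The resulting posterior recovers the explained variance of every group, uniformly over all coefficient vectors of bounded norm and up to the information limit $p=o(n^2)$. For sparse signals it adapts to the minimax rate. When detectable effects coexist with an arbitrary diffuse background, it satisfies a Bernstein–von Mises theorem with the limit of an oracle that knows the detectable effects.

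## 1. Introduction

In many large regressions the individual coefficients are out of reach, and the scientific question is how much variance the predictors explain. Heritability and its partition across groups of genetic markers are standard examples. These quantities remain estimable long after the coefficients cease to be. For a Gaussian design with known covariance, explained variance can be estimated consistently without sparsity exactly when $p=o(n^2)$ (Dicker, 2014; Verzelen and Gassiat, 2018).

R2 priors appear well suited to this question. The R2D2 prior (Zhang et al., 2022) places a beta distribution on $R^2$ and divides the implied variance among the coefficients with a Dirichlet vector. The Group-R2 prior of Aguilar et al. (2025) does so in two stages and assigns an explained variance to each group. Its theory, however, concerns other targets. Aguilar et al. (2025) prove consistency for the coefficients and the residual variance when $p\log n=o(n)$. For $p>n$ they treat the fitted mean, assuming sparsity and a known residual variance. The contraction results of Aguilar et al. (2026) for a related prior are likewise aimed at the regression function.

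In this work, we ask whether the posterior learns the quantity on which the prior was placed. For Dirichlet allocations the answer is negative. With a fixed total concentration, the posterior can conclude that nothing is explained when the true proportion is $0.99$. With a fixed concentration per coefficient, one nonzero coefficient can make it conclude that everything is explained when the true proportion is $0.01$.

We then show that a change to the second stage repairs the problem. A share of each group's variance is spread evenly, and the rest goes to a few selected predictors. We prove uniform posterior consistency, adaptation to sparsity, and correct frequentist coverage for the resulting prior.

Combining sparse and dense effects is not a new idea. Our prior is a grouped R2 version of the Bayesian sparse linear mixed model of Zhou et al. (2013), who showed its robustness for heritability by simulation. To our knowledge, ours are the first theorems on the posterior explained variance under a prior of this type. Frequentist theory covers variance-component estimators without selection (Bonnet et al., 2015; Dicker and Erdogdu, 2016; Jiang et al., 2016), confidence intervals (Janson et al., 2017), and adaptation by comparing two separate estimators (Verzelen and Gassiat, 2018). Problems with Bayesian variance estimation have been found for conjugate selection priors (Moran et al., 2019) and for product priors in a sequence model (Finocchio and Schmidt-Hieber, 2020). Wakayama (2026) characterizes efficient inference on the residual variance under adaptive shrinkage, for sparse signals and orthogonal designs with $p\le n$.

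The difficulty in our setting is that the data carry information of order only $n^2/p$ about how the unselected variance splits into signal and noise. Selecting predictors changes the log likelihood by far more than this. We must show that selection nevertheless leaves the split unbiased, without assuming that it finds the right predictors.

## 2. Methods

Section 2.1 defines the target of inference and Section 2.2 gives the negative result. Section 2.3 constructs the modified prior, and Sections 2.4 and 2.5 establish its posterior properties. Proofs are collected in the Appendix.

### 2.1 Explained variance as a target of inference

Consider
$$y=\sum_{g=1}^G X_gb_g+\sigma\varepsilon,$$
where the entries of the $n\times p$ matrix $X=(X_1,\dots,X_G)$ and of $\varepsilon$ are independent standard normal variables. The number of groups $G\ge1$ is fixed. For a fixed constant $B$, we assume
$$p_g\ge p/B,\qquad n/p\to0,\qquad p/n^2\to0.\tag{1}$$
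The true parameter $(b^\star,\sigma_\star^2)$ may depend on $n$ and belongs to
$$\Theta=\{(b,\sigma^2):\ \sigma^2\ge1/B,\ \|b\|^2+\sigma^2\le B\}.$$
We write $\omega^\star=\|b^\star\|^2+\sigma_\star^2$ for the variance of a response. Our targets are
$$\rho_g=\frac{\|b_g\|^2}{\|b\|^2+\sigma^2},\qquad \rho=\sum_g\rho_g=\operatorname{Cor}^2(y_i,x_i^\top b\mid b,\sigma),$$
with true values $\rho^\star_g$ and $\rho^\star$. We reserve the symbol $R^2$ for the parameter of the prior.

The symbols $o_P$ and $O_P$ refer to the joint law of data generated under the truth and one draw from the posterior. Thus $\rho-\rho^\star=O_P(\epsilon_n)$ is the usual statement of posterior contraction at rate $\epsilon_n$. Each result holds along every sequence of true parameters satisfying its assumptions, and hence uniformly.

### 2.2 Inconsistency of Dirichlet decompositions

The Group-R2 prior is
$$b_{gl}\mid\cdot\sim\operatorname{Normal}(0,\varphi_{gl}\phi_g\tau^2\sigma^2),\quad \tau^2=\frac{R^2}{1-R^2},\quad R^2\sim\operatorname{Beta}(a_1,a_2),\quad \phi\sim\operatorname{Dirichlet}(a_G,\dots,a_G),\tag{2}$$
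with independent allocations $\varphi_g\sim\operatorname{Dirichlet}(c_g,\dots,c_g)$. For $G=1$ it is the R2D2 prior with a normal kernel. We fix $a_1,a_2,a_G$, give $\sigma$ a fixed independent prior with a continuous positive density, and let $c_g$ depend on $n$.

**Theorem 1 (Three regimes of failure).** *Suppose $p=n^{\kappa_p+o(1)}$ with $1<\kappa_p<2$, and $p_gc_g=n^{\kappa+o(1)}$ for every $g$. Fix $\sigma_\star>0$ and $\|b^\star\|=\mu>0$.*

*(a) If $\kappa<1$ and $\|b^\star\|_\infty=o(n^{-1/2})$, then $\rho=o_P(1)$.*

*(b) Let $1<\kappa<2$. Suppose $b^\star$ has $k=n^{\kappa_k+o(1)}$ nonzero entries, all equal and in the first group, where*
$$4-\kappa-2\min(\kappa,\kappa_p)<\kappa_k<2-\kappa.$$
*Such a $\kappa_k\ge0$ always exists. Then $\rho=1-o_P(1)$.*

*(c) If $\kappa>2$ and $b^\star$ has one nonzero entry, then $\|b-b^\star\|\ge\mu-o_P(1)$.*

The limits in (a) and (b) do not depend on $\rho^\star$ or on the beta prior, so careful elicitation of $R^2$ does not prevent them. Part (a) covers the full coupling $c_g=a_G/p_g$ recommended by Aguilar et al. (2025), for which $\kappa=0$. Part (b) covers a fixed concentration such as $c_g=1/2$, for which $\kappa=\kappa_p$. In that case a single nonzero coefficient suffices once $\kappa_p>4/3$.

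The mechanism in (b) is a conflict between scales. If the first group has prior variance $v$, the large coefficients have prior probability about $\exp\{-\mu(2kp_1c_1/v)^{1/2}\}$. The posterior lowers this cost by inflating $v$. The Dirichlet vector spreads the added variance over the null predictors, which then absorb all the noise. The likelihood penalizes this by an amount of order only $n^2/\min(p,p_1c_1)$.

### 2.3 Group-R2 priors with a variance floor

Theorem 1 suggests that large and diffuse effects need separate scales. We keep (2), with $a_1=Ga_G$, and replace the within-group allocation by
$$\varphi_{gl}=\frac{\psi_g}{p_g}+(1-\psi_g)\frac{1\{l\in S_g\}}{|S_g|},\qquad \psi_g\sim\operatorname{Beta}(\alpha,a_G-\alpha),\qquad \Pr(S_g=S)\propto p^{-\gamma|S|},\tag{3}$$
where $S$ ranges over subsets of group $g$ with $1\le|S|\le K$. The total variance $\sigma^2(1+\tau^2)$ has a $\operatorname{Gamma}(Ga_G+a_2,1)$ prior. It is independent of $R^2$, $\phi$, the $\psi_g$ and the $S_g$, which are mutually independent. We call this the *floored Group-R2 prior*. The priors on $R^2$ and on its division across groups are unchanged.

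We fix $\gamma\ge2$ and let $K$ and $\alpha$ depend on $n$, subject to
$$K\log p=o(n),\qquad 1/p\le\alpha\le\min(1,a_G/2),\qquad \log(1/\alpha)=o(n^2/p).\tag{4}$$
A fixed $\alpha$ is allowed throughout (1). If $p\log\log n=o(n^2)$, the single choice $K=\lfloor n/\log^2p\rfloor$, $\alpha=(\log n)^{-2}$ and a sufficiently large $\gamma$ satisfies the prior conditions of all the theorems below.

### 2.4 Posterior consistency

**Theorem 2 (Consistency for every coefficient vector).** *Under (1), (4) and the floored Group-R2 prior, for every $\epsilon>0$,*
$$\sup_{(b^\star,\sigma_\star^2)\in\Theta}\mathbb E_\star\,\Pi\Big(\max_g|\rho_g-\rho_g^\star|+|\sigma^2-\sigma_\star^2|>\epsilon\ \Big|\ X,y\Big)\longrightarrow0.$$

There is no assumption of sparsity, of a minimum signal size, or of random effects. The signal may consist of many more than $K$ nearly tied coefficients, so that the selected sets are largely determined by noise. The condition $p=o(n^2)$ is the information limit for arbitrary coefficients: when $p\gtrsim n^2$, the minimax risk for $\rho$ stays bounded away from zero (Verzelen and Gassiat, 2018, Proposition 2.4).

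The main step of the proof concerns the statistic
$$(y-X\beta)^\top(X_gX_g^\top/p_g-I)(y-X\beta),$$
which carries the information about the floor of group $g$. A union bound over sparse vectors $\beta$ is far too weak to control it. We instead evaluate it at a posterior draw of $\beta$ and integrate by parts in the design. This bounds the selection bias by the distance between two independent posterior draws, which is small even when neither is close to $b^\star$.

### 2.5 Contraction rates and credible intervals

Call a coefficient *detectable* if $|b_j^\star|>(\log p/n)^{1/2}$. Let $\Theta(k)$ be the subset of $\Theta$ with at most $k$ detectable coefficients. The remaining coefficients are arbitrary and may carry most of the explained variance.

**Theorem 3 (Adaptive contraction).** *Assume (1) and (4), and let $1\le k\le K$. There is a constant $\gamma_0$, depending only on $G$ and $B$, such that the following hold under the floored prior with $\gamma\ge\gamma_0$.*

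*(a) On $\Theta(k)$,*
$$\max_g|\rho_g-\rho^\star_g|=O_P\Big(\frac{\sqrt{p\log p}+k\log p}{n}\Big).$$

*(b) If $b^\star$ has at most $k$ nonzero entries and $\alpha\log n\to0$, then*
$$\max_g|\rho_g-\rho^\star_g|=O_P\Big(\frac1{\sqrt n}+\frac{k\log p}{n}\Big),\qquad \|b-b^\star\|^2=O_P\Big(\frac{k\log p}n\Big).$$

The prior does not depend on $k$. Verzelen and Gassiat (2018) show that $n^{-1/2}+k\log p/n$ is the minimax rate for $\rho$ when $k\le p^{1/2-\delta}$, for any fixed $\delta>0$. Their adaptive estimator has rate $\sqrt{p\log p}/n$ for dense signals. Part (b) matches the first rate, and part (a) matches the second when $k\le(p/\log p)^{1/2}$.

For the last result, let $d_g^\circ$ be $b_g^\star$ with its detectable entries set to zero, and put
$$s^\circ=\sigma_\star^2+\sum_g\|d_g^\circ\|^2,\qquad \varsigma_g=\frac{s^\circ}{\omega^\star}\,\frac{\sqrt{2p_g}}{n}.$$

**Theorem 4 (Bernstein–von Mises theorem).** *In the setting of Theorem 3(a), suppose $k\log p=o(\sqrt p)$ and $\min_g\|d^\circ_g\|$ is bounded away from zero. There are random vectors $U_n$, converging in distribution to $\operatorname{Normal}_G(0,I)$ under the truth, with the following property. The bounded Lipschitz distance between $\operatorname{Normal}_G(U_n,I)$ and the posterior law of*
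$$\big((\rho_g-\rho_g^\star)/\varsigma_g\big)_{g\le G}$$
*tends to zero in probability. Consequently, equal-tailed credible intervals for each $\rho_g$ and for $\rho$ have asymptotically nominal frequentist coverage.*

The vector $U_n$ is the standardized score of an oracle that subtracts the true detectable effects and fits variance components to the remainder. Without this subtraction the corresponding standard deviation is $\sqrt{2p_g}/n$. The posterior therefore gains the factor $s^\circ/\omega^\star$. If the detectable effects explain half the variance of the response, the intervals are half as long. No gap between detectable and undetectable effects is needed, and $k$ may be much larger than $\sqrt n$.

## 3. Discussion

An interpretable prior on $R^2$ does not guarantee a meaningful posterior for explained variance. When $p\gg n$, the answer is governed by the within-group allocation, and a Dirichlet allocation can force it to zero or one. Separating a variance floor from a sparse allocation restores consistency throughout the estimable range. The same prior recovers sparse coefficients and gives calibrated intervals for mixed signals.

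The results have limitations. We assume a Gaussian design and a fixed number of large groups. Independent groups with known covariances reduce to our setting by whitening, although sparsity then refers to the whitened coefficients. Some knowledge of the covariance is unavoidable (Verzelen and Gassiat, 2018). When the number of detectable effects is much larger than $(p/\log p)^{1/2}$, we prove consistency but not the optimal rate. Theorem 1 leaves out the critical exponents $\kappa=1,2$. We have not optimized $\gamma_0$, and we have not studied computation or finite-sample performance.

## Appendix A. Proofs

### A.1 Notation and auxiliary propositions

We write $\|\cdot\|$ for the Euclidean and operator norms, and "w.h.p." for "with probability tending to one". Constants $c,C>0$, and those hidden in $\lesssim$, do not depend on $n$. Group subvectors are padded with zeros when convenient. Put
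$$\eta=\sqrt{n/p},\qquad N=n^2/p,\qquad W=(X,\varepsilon),\qquad E_g=X_gX_g^\top/p_g-I.$$
For $h$ in $\mathcal H=\{h\in[0,1]^G:\sum_gh_g\le1\}$, let $E(h)=\sum_gh_gE_g$ and $V_h=I+E(h)$.

The singular values of an $m_1\times m_2$ standard Gaussian matrix, $m_1\ge m_2$, lie within $\sqrt{m_2}+t$ of $\sqrt{m_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence
$$\|E_g\|\lesssim\eta,\qquad\|X\|\lesssim\sqrt p\tag{5}$$
w.h.p., and also in $L^q$ uniformly for $q\le n$.

Let $\mathcal T_m$ be the union of the subspaces of $\mathbb R^{p+1}$ spanned by $b_1^\star,\dots,b_G^\star$, the last coordinate vector, and $m$ further coordinate vectors. If $m\log p\le n$, a union bound over pairs of subspaces gives
$$\sup_{a,\tilde a\in\mathcal T_m,\ \|a\|=\|\tilde a\|=1}\big|(Wa)^\top W\tilde a/n-a^\top\tilde a\big|\lesssim\sqrt{m\log p/n}\tag{6}$$
w.h.p., and in $L^q$ for fixed $q$. The same supremum is bounded in $L^q$ uniformly for $q\le n$. We write $\mathcal T=\mathcal T_{2GK}$, for which the right side of (6) is $o(1)$.

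**Proposition 1 (Quadratic terms).** *We have $\operatorname{tr}E_g=O_P(\eta)$. Moreover, $\operatorname{tr}(E_gE_{g'})$ and $(E_gWa)^\top E_{g'}Wa$ both equal $1_{g=g'}\,n^2/p_g+o_P(N)$, the latter uniformly over unit vectors $a\in\mathcal T$.*

*Proof.* The first claim is a chi-squared variance calculation. For a fixed unit vector $e\in\mathbb R^n$, put $z_g=X_g^\top e$. Then
$$E_ge=(\|z_g\|^2/p_g-1)e+\|z_g\|\xi_g/p_g,$$
where the $\xi_g\sim\operatorname{Normal}(0,I-ee^\top)$ and the $z_g$ are all independent. By Bernstein's inequality, for each $\delta>0$,
$$|(E_ge)^\top E_{g'}e-1_{g=g'}\,n/p_g|\le\delta\eta^2$$
except with probability $Ce^{-c_\delta n}$. Summing over a basis gives the claim about traces.

Now fix $a$, and resample the component of each $X_g$ in the direction $a_g$. The resampled matrices are independent of $Wa$. Except with probability $Ce^{-cn}$, resampling changes $E_g$ by at most $C\eta^2=o(\eta)$ in norm. We may therefore apply the last bound with $e=Wa/\|Wa\|$. Finally, take a $\delta$-net of the unit sphere of each subspace in $\mathcal T$. The nets have $e^{o(n)}$ points in total, and (5) and (6) control the approximation error. ∎

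**Proposition 2 (Rotation invariance).** *Let the matrix $M$ be a function of $(E_1,\dots,E_G)$. Let $d\neq0$ be deterministic and supported in one group. Then*
$$X^\top MXd=\frac{(Xd)^\top MXd}{\|d\|^2}\,d+w,\qquad\|w\|\le\|X\|\|M\|\|Xd\|,$$
*where each $w_g$ is its norm times a vector $\theta_g$ uniform on the unit sphere of $\{x\in\mathbb R^{p_g}:x\perp d\}$. Likewise, each block of $X^\top M\varepsilon$ has a uniform direction.*

*Proof.* Multiplying $X_g$ on the right by an orthogonal matrix that fixes $d_g$ preserves the law of $X$. It leaves $M$, $Xd$ and $\varepsilon$ unchanged, and it rotates $w_g$. ∎

Let $\|x\|_{(m)}$ be the largest norm of $m$ coordinates of $x$. We will combine Proposition 2 with the standard spherical bounds
$$\Pr\big\{\|\theta_g\|_{(m)}>C\sqrt{(m\log p+t)/p}\big\}\le e^{-t},\qquad x^\top\theta_g=O_P(\|x\|/\sqrt p)\ \text{ for fixed }x.\tag{7}$$

The next identity is Gaussian integration by parts with two replicas, a standard device for spin glasses (Talagrand, 2011). Let $\vartheta$ range over a bounded set carrying a deterministic finite measure. Let $H$, $f$ and the $n\times p_g$ matrix $\mathbf A$ be polynomials in $W$ whose coefficients are bounded functions of $\vartheta$. Write $\langle\cdot\rangle$ for the average over independent draws $\vartheta,\tilde\vartheta$ with density proportional to $e^{H}$. A tilde denotes evaluation at $\tilde\vartheta$. Derivatives are taken in $X_g$, a dot is the entrywise inner product, and $\partial^*\mathbf A=X_g\cdot\mathbf A-\operatorname{div}\mathbf A$.

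**Proposition 3 (Integration by parts).**
$$\mathbb E\langle f\,\partial^*\mathbf A\rangle=\mathbb E\langle\mathbf A\cdot\nabla f\rangle+\mathbb E\langle f\,\mathbf A\cdot(\nabla H-\nabla\tilde H)\rangle.\tag{8}$$
*The analogous identity holds with $\varepsilon$ in place of $X_g$. For $r=Wa$,*
$$\partial^*(rr^\top X_g)=p_g\,r^\top E_gr-(n+1)r^\top X_ga_g,\qquad \nabla(r^\top E_gr)=\frac2{p_g}rr^\top X_g+2E_gr\,a_g^\top.\tag{9}$$

*Proof.* Apply $\mathbb E\{X_{ij}F\}=\mathbb E\,\partial_{ij}F$ to $F=\langle f\mathbf A_{ij}\rangle$ and sum. This function and its derivatives grow at most polynomially. Differentiating the normalizing constant produces the term with $\tilde H$. For (9), use $\partial_{ij}r_l=1_{l=i}a_j$, which gives $\operatorname{div}(rr^\top X_g)=p_g\|r\|^2+(n+1)r^\top X_ga_g$. ∎

### A.2 Proof of Theorem 1

Let $v_g=\phi_g\tau^2\sigma^2$. The vector $(\sigma^2,v_1,\dots,v_G)$ has a fixed continuous positive density. We can write
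$$b_{gl}=\Big(v_gZ_{gl}\Big/\sum_{l'}Z_{gl'}\Big)^{1/2}\xi_{gl},$$
with independent $Z_{gl}\sim\operatorname{Gamma}(c_g,1)$ and standard normal $\xi_{gl}$.

Let $f_\theta$ be the density of $y$ given $X$ under $\theta=(b,\sigma^2)$, let $f_\star$ be the true density, and let $f_0$ be the $\operatorname{Normal}(0,\omega^\star I)$ density. Put $z=Xb^\star/\mu$ and $t=b^\top b^\star/\mu$. Note that $|\log(f_\star/f_0)|\le Cn$ w.h.p.

For small $\delta>0$, the set $\{\|b\|^2\le\delta,\ |\sigma^2-\omega^\star|\le\delta\}$ has prior probability bounded away from zero. On it, $\mathbb E_\star|\log(f_\theta/f_0)|\le C\sqrt\delta\,n$. Since $\delta$ is arbitrary, Jensen's and Markov's inequalities give
$$\int (f_\theta/f_0)\,d\Pi\ge e^{-o_P(n)}.\tag{10}$$

**Part (a).** Let $\mathcal C_m$ be the set on which each group has at most $m$ coordinates with $b_{gl}^2\ge p^{-2}\max_{l'}b_{gl'}^2$. A vector in $\mathcal C_m$ is within $\|b\|/\sqrt p$ of its restriction to $Gm$ coordinates.

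Since $c_g\to0$, the density of $\log Z_{gl}$ is at most $2c_g$, and so is that of $\log(Z_{gl}\xi_{gl}^2)$. A union bound over the largest coordinate and $m$ others gives
$$\Pi(\mathcal C_m^c)\le\sum_gp_g\,(4e\,p_gc_g\log p/m)^m.$$
This is at most $e^{-cn\log n}$ for $m=n$, and at most $e^{-c\delta n}$ for $m=m_\delta=\lfloor\delta n/\log p\rfloor$. On $\mathcal C_n$, the assumption on $\|b^\star\|_\infty$ gives $|t|=o(\|b\|)$ uniformly. We bound the integral of $f_\theta/f_0$ over three sets.

First, $\mathbb E_\star\int_{\mathcal C_n^c}(f_\theta/f_\star)\,d\Pi=\Pi(\mathcal C_n^c)$. The contribution of $\mathcal C_n^c$ is therefore at most $e^{-n}$ w.h.p.

Second, consider $\mathcal C_n\setminus\mathcal C_{m_\delta}$. Let $\mathcal E$ be the event $\{\|z\|^2\le2n,\ |\|y\|^2/n-\omega^\star|\le n^{-1/4}\}$, which holds w.h.p. Under $\theta$, the density $\bar f_\theta$ of $y$ given $z$ is $\operatorname{Normal}(tz,\bar\sigma^2I)$, where $\bar\sigma^2=\sigma^2+\|b\|^2-t^2$. Since $f_\star/f_0$ depends only on $(z,y)$,
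$$\mathbb E_\star\{1_{\mathcal E}f_\theta/f_0\}=\mathbb E_\theta\{1_{\mathcal E}f_\star/f_0\}=\mathbb E_\star\{1_{\mathcal E}\bar f_\theta/f_0\}.$$
We have $|t|=o(\bar\sigma)$, so on $\mathcal E$,
$$\|y-tz\|^2/\bar\sigma^2\ge(1-o(1))\|y\|^2/\bar\sigma^2-o(n).$$
Maximizing over $\bar\sigma$ gives $\bar f_\theta\le e^{o(n)}f_0$ on $\mathcal E$. The contribution of the second set thus has expectation at most $e^{-c\delta n+o(n)}$ on $\mathcal E$.

Third, (5) and (6) give $\|y-Xb\|^2\ge n(1-C\sqrt\delta)(\omega^\star+\|b\|^2)$ throughout $\mathcal C_{m_\delta}$, w.h.p. Hence
$$\frac2n\log\frac{f_\theta}{f_0}\le1+\log\frac{\omega^\star}{\sigma^2}-(1-C\sqrt\delta)\frac{\omega^\star+\|b\|^2}{\sigma^2}+o_P(1).$$
Given $\epsilon>0$, choose $\delta$ so small that the right side is below a negative constant outside $\{\|b\|^2\le\epsilon,\ |\sigma^2-\omega^\star|\le\epsilon\}$. Comparing the three bounds with (10) proves $\|b\|=o_P(1)$ and $\sigma^2=\omega^\star+o_P(1)$. ∎

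**Part (b).** Let $S$ be the support of $b^\star$, and put
$$A=p_1c_1,\qquad A_0=\min(p,p_1c_1,\dots,p_Gc_G),\qquad\Lambda=\mu\sqrt{2kA}.$$
The conditions on the exponents imply
$$n^2/A_0+k(1+c_1)\log n=o(\Lambda),\qquad\Lambda=o(n),\qquad n=o(A_0).$$

*Integrated likelihood.* Write $\lambda_j$ for the conditional prior variance of $b_j$, and let $z_0=\Lambda/(2k\sigma_\star)$, which tends to infinity. For small $\delta>0$, consider the prior event $\mathcal G$ defined by four requirements.

1. The variables $\sigma^2,v_2,\dots,v_G$ lie in $[\delta,2\delta]$, and $Z_{1l}\in[z_0,z_0+1]$ for $l\in S$.
2. In each group, the remaining $Z_{gl}$ have sum $p_gc_g(1+o(1))$ and sum of squares at most $Cp_gc_g(1+c_g)$. This can be arranged with probability at least $1/2$.
3. The variance $v_1$ is such that $|\sigma^2+\sum_{j\notin S}\lambda_j-\sigma_\star^2|\le n^{-1/2}$. This has conditional probability at least $c_\delta n^{-1/2}$, and it forces $v_1=\sigma_\star^2+O(\delta)+o(1)$.
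4. For $j\in S$, $|b_j-b_j^\star|\le(nk)^{-1/2}$.

The negative log probability of the first requirement is at most $kz_0+o(\Lambda)=\Lambda/(2\sigma_\star)+o(\Lambda)$. For $j\in S$ we have $\lambda_j=(1+o(1))v_1z_0/A$. The fourth requirement therefore costs at most
$$\frac{\mu^2A}{2v_1z_0}+o(\Lambda)=\frac{\Lambda\sigma_\star}{2v_1}+o(\Lambda).$$
Thus $\Pi(\mathcal G)\ge\exp\{-(1+C\delta)\Lambda/\sigma_\star\}$ for large $n$.

Integrating out $b_{S^c}$ leaves the density $\bar f$ of $\operatorname{Normal}(X_Sb_S,\Sigma)$, where $\Sigma=\sigma^2I+\sum_{j\notin S}\lambda_jX_{\cdot j}X_{\cdot j}^\top\succeq\delta I$ on $\mathcal G$. Since $x^{-1}-1+\log x\le(x-1)^2/x$,
$$\operatorname{KL}(f_\star,\bar f)\le C_\delta\{\|X_S(b_S-b_S^\star)\|^2+\|\Sigma-\sigma_\star^2I\|_F^2\}.$$
The first term has expectation at most one. The second has expectation
$$n\Big(\sigma^2+\sum_{j\notin S}\lambda_j-\sigma_\star^2\Big)^2+n(n+1)\sum_{j\notin S}\lambda_j^2\lesssim1+n^2/A_0=o(\Lambda).$$
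Also $\mathbb E_\star|\log(f_\star/\bar f)|\le\mathbb E\operatorname{KL}(f_\star,\bar f)+2$. Jensen's inequality on $\mathcal G$, Markov's inequality, and $\delta\downarrow0$ now give
$$\int(f_\theta/f_\star)\,d\Pi\ge\exp\{-(1+o_P(1))\Lambda/\sigma_\star\}.\tag{11}$$

*Sets of negligible posterior probability.* By (11) and the usual first-moment argument (Ghosal et al., 2000), a set is negligible if its prior probability is at most $e^{-(1+\delta)\Lambda/\sigma_\star}$ for some $\delta>0$. It is also negligible if it can be tested against the truth with errors $e^{-cn}$. The statistics $\|y\|^2/n$ and $z^\top y/n$ provide such tests, and give
$$\|b\|^2+\sigma^2=\omega^\star+o_P(1),\qquad t=\mu+o_P(1).$$

Let $Z_S=\sum_{l\in S}Z_{1l}$ and $Z_+=\sum_lZ_{1l}$. Under the prior, $t$ is conditionally centered normal with variance $v_1Z_S/(kZ_+)$. Except with prior probability $e^{-c_\delta A}$, we have $Z_+\ge(1-\delta)A$. Hence, for fixed $v<\sigma_\star^2$,
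$$\begin{aligned}\Pi\{t\ge(1-\delta)\mu,\ v_1\le v\}&\le e^{-c_\delta A}+\mathbb E\exp\Big\{-\frac{(1-\delta)^3\Lambda^2}{4vZ_S}\Big\}\\&\le e^{-c_\delta A}+e^{-(1-\delta)^2\Lambda/\sqrt v}\;\mathbb Ee^{(1-\delta)Z_S}.\end{aligned}$$
The last step uses the inequality of arithmetic and geometric means. The remaining expectation is $\delta^{-kc_1}=e^{o(\Lambda)}$. For small $\delta$ this set is negligible, so $v_1\ge\sigma_\star^2-o_P(1)$.

Independent nonnegative variables $Y_l$ satisfy
$$\Pr\Big\{\sum_lY_l\le(1-\delta)\sum_l\mathbb EY_l\Big\}\le\exp\Big\{-\frac{\delta^2(\sum_l\mathbb EY_l)^2}{2\sum_l\mathbb EY_l^2}\Big\}.\tag{12}$$
Apply this to $Y_l=Z_{1l}\xi_{1l}^2$, $l\notin S$, and use the gamma upper tail for $Z_+$. The prior probability that $\sum_{l\notin S}b_{1l}^2\le(1-3\delta)v_1$ is then at most $2e^{-c_\delta A_0}$, which is negligible. Since $\|b_S\|\ge|t|$, we conclude that
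$$\|b\|^2\ge\mu^2+\sigma_\star^2-o_P(1)=\omega^\star-o_P(1).$$
This proves $\rho=1-o_P(1)$. ∎

**Part (c).** Let $b_{11}^\star$ be the nonzero entry, and put $A=p_1c_1$. Choose $\delta>0$ with $1+\delta<\min(\kappa_p,\kappa/2)$. By (12) and exponential moment bounds, the inequalities
$$\sum_lZ_{1l}\xi_{1l}^2\ge A/2,\qquad Z_{11}\le2c_1+2n^{1+\delta},\qquad\xi_{11}^2\le n^{1+\delta}$$
fail with prior probability at most $e^{-cn^{1+\delta}}$. By (10), the integrated likelihood ratio against $f_\star$ is at least $e^{-Cn}$ w.h.p. The three inequalities therefore hold with posterior probability tending to one. They imply $b_{11}^2/\|b\|^2=o(1)$, so $b$ is asymptotically orthogonal to $b^\star$. ∎

### A.3 Proof of Theorem 2

**Representation of the prior.** Let $v_g=\psi_g\phi_g\tau^2\sigma^2$ and $u_g=(1-\psi_g)\phi_g\tau^2\sigma^2$. By the gamma representation of the Dirichlet distribution, $\sigma^2$, the $v_g$ and the $u_g$ are independent gamma variables with shapes $a_2$, $\alpha$ and $a_G-\alpha$. We can write $b=\beta+\zeta$, where $\beta_g$ is supported on $S_g$ and
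$$\beta_{S_g}\sim\operatorname{Normal}(0,u_gI/|S_g|),\qquad\zeta_g\sim\operatorname{Normal}(0,v_gI/p_g).$$
Put $s=\sigma^2+\sum_gv_g$ and $h_g=v_g/s$. Then $(\beta,S,u)$, $s$ and $h$ are independent, and $(h,1-\sum_gh_g)$ is $\operatorname{Dirichlet}(\alpha,\dots,\alpha,a_2)$. With $r=y-X\beta$, integrating out $\zeta$ gives the log likelihood
$$-\frac n2\log s-\frac12\log\det V_h-\frac{r^\top V_h^{-1}r}{2s}.\tag{13}$$

We need two bounds on prior probabilities. Suppose $\|\bar\beta\|^2\le B$ and $\bar\beta$ has at most $m$ nonzero entries per group, where $1\le m\le K$. Then
$$\Pi\big(\|\beta-\bar\beta\|\le n^{-1/2},\ \max_g|S_g|\le m\big)\ge e^{-Cm\log p}.\tag{14}$$
To see this, fix supports of size $m$ that contain those entries, take $u_g\in[1,2]$, and integrate the normal density over a cube of half-width $(nGm)^{-1/2}$. Next, the Dirichlet density of $h$ is at least $c\alpha^G(1-\sum_gh_g)^{a_2-1}$. Hence, for $\bar h\in\mathcal H$ and $0<t<1$,
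$$\Pi(\|h-\bar h\|\le t)\ge c\,\alpha^Gt^C.\tag{15}$$

**Localization.** Let $t_g$ be the sum of squares of $b_g^\star$ outside its $K$ largest entries in absolute value. Put $\bar s=\sigma_\star^2+\sum_gt_g$ and $\bar h_g=t_g/\bar s$. By (5) and (6), the log likelihood (13) equals
$$-\frac n2\Big\{\log s+(1+o_P(1))\frac{\sigma_\star^2+\|b^\star-\beta\|^2}{s}\Big\}+o_P(n)$$
uniformly. The numerator inside the braces is at least $\bar s$, with equality when $\beta$ retains the $K$ largest entries of each $b^\star_g$. By (14), every fixed neighborhood of this $\beta$ and of $s=\bar s$ has prior probability $e^{-o(n)}$. On $x\ge\bar s$, the function $\log s+x/s$ has a well-separated minimum at $s=x=\bar s$. Both $s$ and the numerator therefore equal $\bar s+o_P(1)$.

Now $\|b_g^\star-\beta_g\|^2$ is the sum of a part off $S_g$, which is at least $t_g$, and a part on $S_g$. The latter must tend to zero, so
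$$s-\bar s=o_P(1),\qquad\|b_g^\star-\beta_g\|^2-t_g=o_P(1),\qquad\|\beta_g\|^2+t_g-\|b_g^\star\|^2=o_P(1).\tag{16}$$
We restrict the posterior to a deterministic set $\mathcal U$ of pairs $(\beta,s)$ on which these differences are bounded by a sequence tending to zero slowly. This changes it by $o_P(1)$ in total variation.

On $\mathcal U$, define $a=(b^\star-\beta,\sigma_\star)/\sqrt s\in\mathcal T$ and $\mathsf r=Wa=r/\sqrt s$. Uniformly, $\|a\|=1+o(1)$ and $\|a_g\|^2=\bar h_g+o(1)$. The last coordinate is $a_0=\sigma_\star/\sqrt{\bar s}+o(1)$.

Expand $V_h^{-1}$ and $\log\det V_h$ to second order. The remainders contribute $O_P(n\eta^3)=o_P(N)$. By Proposition 1, the log likelihood on $\mathcal U\times\mathcal H$ is
$$-\frac n2\log s+H_h-\sum_g\frac{n^2h_g^2}{4p_g}+o_P(N),\qquad H_h=-\frac12\mathsf r^\top\{I-E(h)\}\mathsf r.\tag{17}$$
For fixed $h$, let $\langle\cdot\rangle$ refer to the law on $\mathcal U$ proportional to $e^{H_h}s^{-n/2}d\Pi$. In the next two steps, the error terms are uniform on $\mathcal U$ and hold in every fixed $L^q$, by (5) and (6).

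**Two draws are close.** Apply (8) in the variable $\varepsilon$, with $f=1$ and the vector field $\mathsf r$. Since $\nabla_\varepsilon H_h=-a_0\{I-E(h)\}\mathsf r$,
$$\mathbb E\langle\varepsilon^\top\mathsf r-na_0\rangle=-\frac{n\sigma_\star}{\sqrt{\bar s}}\big(1-\mathbb E\langle a^\top\tilde a\rangle\big)+o(n).$$
The left side is $o(n)$ by (6). As $\sigma_\star^2/\bar s\ge B^{-2}$, we obtain
$$\mathbb E\langle\|a-\tilde a\|^2\rangle\to0.\tag{18}$$

**Selection does not bias the score.** Take $\mathbf A=\mathsf r\mathsf r^\top X_g/n^2$ and $f=\partial^*\mathbf A$. By (9),
$$f=\frac{p_g}{n^2}\mathsf r^\top E_g\mathsf r-\bar h_g+o(1).$$
Equations (5), (6) and (9) show that $\|\mathbf A\|_F$ and $\|\nabla f\|_F$ are both $O(\sqrt p/n)$. Moreover,
$$\nabla\tilde H_h=-\{I-E(h)\}\tilde{\mathsf r}\,\tilde a_g^\top+\frac{h_g}{p_g}\tilde{\mathsf r}\tilde{\mathsf r}^\top X_g.$$
Therefore
$$\begin{aligned}\mathbf A\cdot\nabla\tilde H_h&=n^{-2}\big[-\mathsf r^\top\{I-E(h)\}\tilde{\mathsf r}\ \,\mathsf r^\top X_g\tilde a_g+h_g\,\mathsf r^\top\tilde{\mathsf r}\ \,\mathsf r^\top(I+E_g)\tilde{\mathsf r}\big]\\&=-(a^\top\tilde a)(a_g^\top\tilde a_g)+h_g(a^\top\tilde a)^2+o(1).\end{aligned}$$
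Setting $\tilde a=a$ gives $\mathbf A\cdot\nabla H_h$. By (18), the difference between the two tends to zero in mean square. Identity (8) and the Cauchy–Schwarz inequality yield
$$\mathbb E\langle f^2\rangle\le Cp/n^2+o(1)\,(\mathbb E\langle f^2\rangle)^{1/2}.$$
Thus $\mathbb E\langle f^2\rangle\to0$, and for each fixed $h$,
$$\langle\mathsf r^\top E_g\mathsf r\rangle=n^2\bar h_g/p_g+o_P(N).\tag{19}$$

**Posterior of the floors.** The function $F(h)=\log\int_{\mathcal U}e^{H_h}s^{-n/2}d\Pi$ is convex, and $\partial_gF$ is half the left side of (19). With $e_g$ the $g$th unit vector, convexity gives
$$\sum_gh_g\,\partial_gF(0)\le F(h)-F(0)\le\sum_gh_g\{F(e_g)-F(0)\}\le\sum_gh_g\,\partial_gF(e_g).$$
We apply (19) at these $G+1$ points and substitute in (17). Uniformly on $\mathcal H$, the posterior density of $h$ relative to its prior is then proportional to
$$\exp\Big\{-\sum_g\frac{n^2(h_g-\bar h_g)^2}{4p_g}+o_P(N)\Big\}.$$
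By (4) and (15), every fixed neighborhood of $\bar h$ has prior probability $e^{-o(N)}$. Hence $h=\bar h+o_P(1)$.

**Explained variances.** Given the data and $(\beta,s,h)$, the vector $\zeta_g$ is normal with mean and covariance
$$\frac{h_g}{p_g}X_g^\top V_h^{-1}r,\qquad\frac{sh_g}{p_g}\Big(I-\frac{h_g}{p_g}X_g^\top V_h^{-1}X_g\Big).\tag{20}$$
The conditional variance of $\|b_g\|^2$ is thus $O_P(1/p)$. Computing its conditional mean gives
$$\|b_g\|^2=\|\beta_g\|^2+sh_g+\frac{2h_g}{p_g}(X\beta_g)^\top V_h^{-1}r+\frac{h_g^2}{p_g}J_g+O_P(p^{-1/2}),\tag{21}$$
where
$$J_g=r^\top V_h^{-1}(I+E_g)V_h^{-1}r-s\operatorname{tr}\{V_h^{-1}(I+E_g)\}.$$
The third and fourth terms of (21) are $O_P(n/p)$. By (16), $\|b_g\|^2=\|b_g^\star\|^2+o_P(1)$. Also $\sigma^2=s(1-\sum_gh_g)=\sigma_\star^2+o_P(1)$. The sequence of true parameters was arbitrary, so the convergence is uniform. ∎

### A.4 Proofs of Theorems 3 and 4

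Write $b^\star=\beta^\circ+d^\circ$, where $\beta^\circ$ contains the detectable entries. For Theorem 3(b), take instead $\beta^\circ=b^\star$ and $d^\circ=0$. In either case the supports are disjoint, $\beta^\circ$ has at most $k$ nonzero entries, and $\|d^\circ\|_\infty\le(\log p/n)^{1/2}$. Define
$$s^\circ=\sigma_\star^2+\|d^\circ\|^2,\quad h^\circ_g=\|d_g^\circ\|^2/s^\circ,\quad r^\circ=Xd^\circ+\sigma_\star\varepsilon,\quad\Delta=\beta-\beta^\circ,\quad x=h-h^\circ.$$
Put $L=k\log p=o(n)$, $D=(nL/p)^{1/2}$ and $M_g=V_h^{-1}E_gV_h^{-1}$. Finally, let
$$Q(\beta,h)=r^\top V_h^{-1}r,\qquad\ell(\beta,h)=-\frac n2\log Q(\beta,h)-\frac12\log\det V_h,$$
and write $Q^\circ(h)$ and $\ell^\circ(h)$ for their values at $\beta^\circ$. Differentiation in $h_g$ gives
$$\partial_g\ell=\frac12\Big\{\frac{n\,r^\top M_gr}{Q}-\operatorname{tr}(V_h^{-1}E_g)\Big\}.\tag{22}$$

**Uniform bounds.** Consider the matrices $M=V_h^{-1}$, $E_g$ and $M_g-E_g$. Their norms are $O(\eta_M)$ w.h.p., with $\eta_M=1$, $\eta$ and $\eta^2$ respectively. Let $z$ be $\varepsilon$ or one of the $Xd_g^\circ$. Proposition 2, inequality (7) and the bound on $\|d^\circ\|_\infty$ give, w.h.p.,
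$$\sup_{h\in\mathcal H}\|X^\top Mz\|_\infty\le C\eta_M\sqrt{n\log p}.\tag{23}$$
Here we take a union bound over a grid of mesh $n^{-2}$ in $\mathcal H$. Moving off the grid costs at most $C\sqrt{np}/n^2\le C\eta^2\sqrt n$. The constant in (23) depends only on $G$ and $B$, and the bound extends to $z=r^\circ$ by linearity. The same argument gives, uniformly in $h$,
$$X^\top V_h^{-1}X\beta_g^\circ=n(1+o_P(1))\beta_g^\circ+w,\qquad\|w\|_\infty\le C\sqrt{n\log p}\ \text{ w.h.p.}\tag{24}$$

**Localization of the sparse part.** By (16), we may restrict to $\|b^\star-\beta\|^2\le2B$. On this set $Q/n\in[1/(2B),4B]$ w.h.p.

Under the density proportional to $s^{-n/2-1}e^{-Q/(2s)}$, the variable $Q/s$ is $\chi^2_n$. The conditional posterior of $s$ reweights this density by the bounded function $\pi_0(s)=s^{a_2+G\alpha}e^{-s}$. Hence
$$s=Q/n+O_P(n^{-1/2}),\tag{25}$$
and integrating out $s$ leaves a likelihood proportional to $(1+o(1))\pi_0(Q/n)e^{\ell(\beta,h)}$.

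Let $m=\sum_g|S_g|$. We have
$$Q-Q^\circ=(X\Delta)^\top V_h^{-1}X\Delta-2\Delta^\top X^\top V_h^{-1}r^\circ.$$
Use (6), (23) and $\|\Delta\|_1\le\sqrt{m+k}\,\|\Delta\|$. Then, w.h.p. and for all $h$,
$$-C_0\{n\|\Delta\|^2+(m+k)\log p\}\le\ell-\ell^\circ\le-c_0n\|\Delta\|^2+C_0(m+k)\log p,$$
where $c_0,C_0$ depend only on $G$ and $B$.

Set $\gamma_0=C_0+3$ and $\chi=\sum_g|S_g|\|\beta_g\|^2/u_g$. Given the supports, $\chi$ is $\chi^2_m$ under the prior. Each normalizing constant in (3) is at least $p^{-\gamma}$, so
$$\int p^{(C_0+1)m}e^{\chi/4}\,d\Pi\le p^{\gamma G}(1+p^{C_0+2-\gamma})^p\le e\,p^{\gamma G}.$$
By (14), the integral of $e^{\ell-\ell^\circ}$ over $\beta$ is at least $e^{-CL}$. Thus, for every $h$, the restricted posterior expectation of $\exp(c_0n\|\Delta\|^2+m\log p+\chi/4)$ is at most $e^{CL}$. By Markov's inequality there is a constant $C_1$ such that, w.h.p.,
$$\chi\le C_1L,\qquad\beta\in\mathcal B:=\{\|\Delta\|_0\le C_1k,\ n\|\Delta\|^2\le C_1L\}.\tag{26}$$

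For any vectors $\Delta,\tilde\Delta$ with $O(k)$ nonzero entries and squared norm $O(L/n)$, (6) and (23) give
$$|(X\Delta)^\top Mr^\circ|+|(X\Delta)^\top MX\tilde\Delta|\lesssim\eta_ML\tag{27}$$
uniformly, w.h.p. In particular, $Q-Q^\circ=O(L)$ and $Q/n=s^\circ+o_P(1)$ on $\mathcal B$. Up to $o_P(1)$ in total variation, the posterior of $(\beta,h)$ is therefore proportional to $1_{\mathcal B}\,e^{\ell}\,d\Pi$.

**The oracle likelihood.** We use the rotation argument of Dicker and Erdogdu (2016). Let $\xi_g$ be independent standard normal vectors. The joint law of $(E_1,\dots,E_G,r^\circ)$ is unchanged if we replace each $d_g^\circ$ by $\|d_g^\circ\|\xi_g/\|\xi_g\|$. After this replacement, $r^\circ$ is within $O_P(\eta)$ of
$$\check r=\sum_g\|d_g^\circ\|X_g\xi_g/\sqrt{p_g}+\sigma_\star\varepsilon.$$
Replacing $r^\circ$ by $\check r$ changes $Q^\circ(h^\circ)$ by $O_P(\sqrt n\,\eta)$, and $r^{\circ\top}M_gr^\circ$ by $O_P(\sqrt n\,\eta^2)=o_P(\sqrt N)$.

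Given $X$, we have $\check r=(s^\circ V_{h^\circ})^{1/2}z$ with $z$ standard normal. Hence $Q^\circ(h^\circ)=ns^\circ+O_P(\sqrt n)$. Let $P_g=V_{h^\circ}^{-1/2}E_gV_{h^\circ}^{-1/2}$ and $I_g=n^2/(2p_g)$. By (5) and Proposition 1,
$$\|P_g\|=O_P(\eta),\qquad\operatorname{tr}P_g=O_P(N),\qquad\tfrac12\operatorname{tr}(P_gP_{g'})=1_{g=g'}I_g+o_P(N).$$
The score (22) at $h^\circ$ is
$$\partial_g\ell^\circ(h^\circ)=\frac{n}{2\|z\|^2}\,z^\top\Big(P_g-\frac{\operatorname{tr}P_g}nI\Big)z+o_P(\sqrt N).$$
We have $(\operatorname{tr}P_g)^2/n=o_P(N)$ and $\|P_g\|=o_P(\sqrt N)$. Diagonalizing any linear combination and applying Lyapunov's theorem conditionally on $X$ gives
$$U_n:=\big(I_g^{-1/2}\partial_g\ell^\circ(h^\circ)\big)_{g\le G}\rightsquigarrow\operatorname{Normal}_G(0,I).\tag{28}$$

By (22) and (28), $|r^{\circ\top}M_gr^\circ|\le CN$ w.h.p. at $h^\circ$. Since $\|M_g-E_g\|\lesssim\eta^2$, this holds for all $h$. Differentiating (22) once more and using Proposition 1 gives, uniformly in $h$,
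$$\partial_g\partial_{g'}\ell^\circ=-\frac n{Q^\circ}(E_gr^\circ)^\top E_{g'}r^\circ+\frac12\operatorname{tr}(E_gE_{g'})+O_P\Big(n\eta^3+\frac{N^2}n\Big)=-1_{g=g'}I_g+o_P(N).\tag{29}$$

**A tail bound for the selection effect.** Define
$$e_g(\beta)=r^\top E_gr-r^{\circ\top}E_gr^\circ.$$
By (27), $|e_g|\lesssim\eta L=D\sqrt L$ on $\mathcal B$, w.h.p. We show that it is much smaller at a typical draw.

Apply Proposition 3 to $(\beta,s)\in\mathcal B\times[s^\circ/2,2s^\circ]$, with $H=-\|r\|^2/(2s)$ and base measure $s^{-n/2-1}ds\,d\Pi(\beta)$. Put $d=b^\star-\beta$ and $\mathbf A=(rr^\top-r^\circ r^{\circ\top})X_g/p_g$. By (9),
$$f:=\partial^*\mathbf A=e_g-\frac{n+1}{p_g}\big\{(X\Delta)^\top X\Delta_g-r^{\circ\top}X\Delta_g-(X\Delta)^\top Xd_g^\circ\big\}.$$

The following bounds hold for suprema over $\mathcal B$, in $L^q$, uniformly for $q$ up to any fixed multiple of $L$:
$$\|X\Delta\|\lesssim\sqrt L,\qquad\|r\|+\|Xd_g\|\lesssim\sqrt n,\qquad|(X\Delta)^\top\varepsilon|+|(X\Delta)^\top Xd^\circ_{g'}|\lesssim L.$$
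They also hold with $\Delta_g$ in place of $\Delta$. The first two follow from the moment bound stated after (6). For the third, Proposition 2 with $M=I$ and (7) give $\|X^\top z\|_{(C_1k)}\lesssim\sqrt{nL}$ in $L^q$, for $z=\varepsilon$ or $Xd^\circ_{g'}$.

Together with (5), (9) and Hölder's inequality, these bounds give, in the same sense,
$$|f-e_g|\lesssim D^2,\qquad\|\mathbf A\|_F\lesssim D,\qquad\|\nabla f\|_F\lesssim D.$$
For the last bound, $\nabla e_g=2\mathbf A+2E_g(rd_g^\top-r^\circ d_g^{\circ\top})$ has norm $O(\eta\sqrt L)$, and the gradient of the term in braces has norm $O(\sqrt L)$. Furthermore,
$$\mathbf A\cdot\nabla\tilde H=-\frac{(r^\top\tilde r)(r^\top X\tilde d_g)-(r^{\circ\top}\tilde r)(r^{\circ\top}X\tilde d_g)}{\tilde s\,p_g}.$$
Each inner product is $O(n)$ and changes by $O(L)$ when $r$ is replaced by $r^\circ$. This expression is therefore $O(nL/p)=O(D^2)$, and so is $\mathbf A\cdot\nabla H$.

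Use (8) with the test function $f^{2q-1}$, for an integer $1\le q\le L$. With $m_q=(\mathbb E\langle f^{2q}\rangle)^{1/(2q)}$, Hölder's inequality gives $m_q^2\le CqD^2+CD^2m_q$. Thus
$$(\mathbb E\langle e_g^{2q}\rangle)^{1/(2q)}\le C(D\sqrt q+D^2).\tag{30}$$

Let $Y=(\sum_g|e_g|/D-C_2D)_+$ with $C_2$ large. On an event $\Omega$ of probability tending to one, $Y\le C\sqrt L$ throughout $\mathcal B$. Markov's inequality with (30), taking $q$ of order $\min(t^2,L)$, gives $\mathbb E\,1_\Omega\langle1\{Y>t\}\rangle\le Ce^{-ct^2}$ for all $t>0$.

Let $\nu$ be the probability measure on $\mathcal B$ proportional to $\|r\|^{-n}d\Pi(\beta)$. By the chi-squared representation used for (25), the $\beta$-marginal of $\langle\cdot\rangle$ has density $1+o_P(1)$ relative to $\nu$, uniformly. We conclude that, for a constant $c_1>0$,
$$\Xi:=\log\int e^{c_1Y^2}d\nu=O_P(1).\tag{31}$$

**Integrating out the sparse part.** Define
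$$T(\beta,h)=\ell(\beta,h)-\ell(\beta,0)-\ell^\circ(h)+\ell^\circ(0),\qquad\Phi(h)=\log\int e^{T}d\nu.$$
The marginal log likelihood of $h$ is $\ell^\circ+\Phi$, up to a constant. By (27),
$$r^\top M_gr-r^{\circ\top}M_gr^\circ=e_g+O(D^2).$$
Also $Q-Q^\circ=O(L)$ and $r^{\circ\top}M_gr^\circ=O(N)$. Since $NL/n=D^2$ and $T(\beta,0)=0$, formula (22) shows that, w.h.p. and for all $h$,
$$|T|+\|\nabla_hT\|\le C(DY+D^2).$$
In particular, $|T|\le c_1Y^2/2+CD^2$. Let $\nu_h$ be the probability measure proportional to $e^T\nu$. Two applications of Jensen's inequality give
$$\frac{c_1}2\Big(\int Yd\nu_h\Big)^2\le\log\int e^{T+c_1Y^2/2}d\nu-\int Td\nu\le2\Xi+CD^2.$$
As $\nabla\Phi=\int\nabla_hT\,d\nu_h$, it follows from (31) that $\sup_h\|\nabla\Phi\|=O_P(D+D^2)$.

Combining this with (29), the marginal log likelihood of $h$, minus its value at $h^\circ$, is
$$\sum_g\Big(\sqrt{I_g}\,U_{n,g}\,x_g-\frac{I_gx_g^2}2\Big)+o_P(N)\|x\|^2+O_P(D+D^2)\|x\|,\tag{32}$$
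uniformly on $\mathcal H$. Put $\epsilon_n=(\sqrt p+L)/n$. Since $D=o(\sqrt N)$ and $N\epsilon_n=\sqrt N+D^2$, the linear terms in (32) are $O_P(N\epsilon_n)\|x\|$.

**Explained variances.** Let $\mathfrak r=n^{-1/2}+L/n+\eta\|x\|$. We first show that
$$(X\beta_g^\circ)^\top V_h^{-1}r=O_P(\sqrt n+L).\tag{33}$$
Let $w$ be the restriction of $\beta_g^\circ$ to $S_g$. Since $\|\beta_g^\circ-w\|\le\|\Delta\|$, the part off $S_g$ contributes $O(L)$ by (27). So does $w$ if $\|w\|\le2\sqrt{C_1L/n}$.

Otherwise $\|w\|\le2\|\beta_g\|$ on $\mathcal B$. Given $(S,u,s,h)$, the unrestricted posterior of the selected coefficients is normal. The derivative of its log density in the direction $w$ is
$$(Xw)^\top V_h^{-1}r/s-|S_g|\,w^\top\beta_g/u_g.$$
This derivative is centered normal with variance $(Xw)^\top V_h^{-1}Xw/s+|S_g|\|w\|^2/u_g$. When $\|w\|\le2\|\beta_g\|$, this variance is at most $Cn+4\chi$ w.h.p., and the second term of the derivative is at most $2\chi$ in absolute value. By (26), this proves (33).

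Since $\beta_g^\circ$ is orthogonal to each $d^\circ_{g'}$, Proposition 2 and (7) give $(X\beta_g^\circ)^\top V_{h^\circ}^{-1}r^\circ=O_P(\sqrt n)$. Changing $h^\circ$ to $h$ costs $O_P(n\eta\|x\|)$. Subtracting (33) and using (24) gives $\beta_g^{\circ\top}\Delta=O_P(\mathfrak r)$. Hence
$$\|\beta_g\|^2=\|\beta_g^\circ\|^2+O_P(\mathfrak r).$$
Also $Q=Q^\circ(h^\circ)+O_P(L+N\|x\|)$, so (25) gives $s=s^\circ+O_P(\mathfrak r)$.

It remains to bound the third and fourth terms of (21). The third is $O_P((\sqrt n+L)/p)$ by (27) and (33). For the fourth, the identity $I+E_g=V_h+E_g-E(h)$ and (22) give
$$J_g=Q-ns+\sum_{g'}(1_{g=g'}-h_{g'})\Big\{\frac{2Q}n\partial_{g'}\ell+\Big(\frac Qn-s\Big)\operatorname{tr}(V_h^{-1}E_{g'})\Big\}.$$
Here $\partial_{g'}\ell=O_P(\sqrt N+N\|x\|+\eta L)$ by (27)–(29). Thus $J_g=O_P(\sqrt n+L+N\|x\|)$, and both terms are $O_P(\mathfrak r)$. We obtain
$$\|b_g\|^2=\|b_g^\star\|^2+s^\circ x_g+O_P(\mathfrak r),\qquad\sigma^2=\sigma_\star^2-s^\circ\sum_gx_g+O_P(\mathfrak r).$$
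Consequently,
$$\rho_g-\rho_g^\star=\frac{s^\circ}{\omega^\star}x_g+O_P\big(n^{-1/2}+L/n+\eta\|x\|\big).\tag{34}$$

**Proof of Theorem 3(a).** Let $t_n=(\sqrt{p\log p}+L)/n$, so that $t_n\ge\epsilon_n$ and $Nt_n^2\ge\log p$. On $\|x\|\le1/n$, expression (32) is $o_P(1)$. By (15), this set has prior probability at least $p^{-C}$. If the constant $C_3$ is large, then with probability arbitrarily close to one, (32) is at most $-cC_3^2Nt_n^2$ on $\|x\|>C_3t_n$. Hence $\|x\|=O_P(t_n)$, and (34) gives the claim. ∎

**Proof of Theorem 3(b).** Here $h^\circ=0$. The beta marginals of $h$ give $\Pi(\|h\|>1/n)\le C\alpha\log n\to0$. The integral of the exponential of (32) is therefore at least $1-o_P(1)$.

If $L\le\sqrt p$, the supremum of (32) is $O_P(N\epsilon_n^2)=O_P(1)$, so the posterior probability of $\|h\|>1/n$ tends to zero. If $L>\sqrt p$, then $\epsilon_n\le2L/n$. For large $C_3$, (32) is negative on $\|h\|>C_3\epsilon_n$ with probability arbitrarily close to one, and the prior probability of this set tends to zero.

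In both cases $\|h\|=O_P(L/n)$, and (34) gives the first claim. By (20), $\|\zeta\|^2=O_P(\|h\|)=O_P(L/n)$. Together with (26), this gives the second. ∎

**Proof of Theorem 4.** The assumptions keep $h^\circ$ away from the boundary of $\mathcal H$. By (4), (15) and (32), we have $x=o_P(1)$. On shrinking neighborhoods of $h^\circ$, the prior density divided by its value at $h^\circ$ tends uniformly to one.

Since $L=o(\sqrt p)$, we have $D+D^2=o(\sqrt N)$. In the coordinates $z_g=\sqrt{I_g}\,x_g$, expression (32) becomes
$$U_n^\top z-\|z\|^2/2+o_P(1)(\|z\|+\|z\|^2).$$
Dominated convergence shows that the posterior of $z$ is within $o_P(1)$ of $\operatorname{Normal}_G(U_n,I)$ in total variation.

The remainder in (34) is now $o_P(N^{-1/2})$, so $(\rho_g-\rho_g^\star)/\varsigma_g=z_g+o_P(1)$. Together with (28), this proves the normal approximation. The $\varsigma_g$ all have the same order, so the approximation extends to $\rho=\sum_g\rho_g$. Convergence of the posterior quantiles and (28) give the coverage statement. ∎
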